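# Near-optimal three-region allocation rules for stable multi-armed bandit processes with multiple active actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A capacity of $C$ resource units per period is shared by partially observable projects, each of which can wait, be tested, or be closed by an intervention. Sieb (2012) described a structure with at most three action regions for a heuristic index rule. We prove that this structure is compatible with near-optimality. We assume that every project is stable, has no waiting costs, has a totally positive test and increasing rewards, needs at least as many resources for a test as for an intervention, and satisfies a monotonicity condition on the choice between these two actions. Then, for every initial state, some time-dependent rule with at most three action regions comes within $O(\sqrt C)$ of the optimal discounted reward. The constant depends on the discount factor and on bounds for rewards and consumptions, but not on the number of projects or stages. Under the same assumptions the index rule can lose an amount of order $C$. The proof shows that the shadow prices of the capacity decrease over time, and that decreasing prices preserve the three regions.

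**Keywords:** Partially observable Markov decision processes; Multi-armed bandit processes; Lagrangian relaxation; Monotone policies

## 1 Introduction

In a multi-armed bandit (MAB) process, independent projects compete for a limited resource. Exact optimization is usually out of reach, so one looks for rules that have a simple form and also lose little reward. These two properties are often established for different rules.

Sieb (2012) studies projects with a hidden stage and three actions: wait, test and intervene. Each project is tied to the operational plan that would be optimal for it in isolation, and priority indices decide which projects are served. His main result, Proposition 5.2, concerns a stable project without waiting costs whose test consumes at least as much as its intervention. It states that the index rule passes from waiting to testing to intervening as the belief rises in the likelihood ratio order. The result gives no information on the reward of this rule, and we show that its loss can be proportional to the capacity.

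In this paper, we obtain the three regions for a rule whose loss against the best of all policies is $O(\sqrt C)$, for a fixed discount factor and fixed bounds on rewards and consumptions (Theorem 5.3). We impose Sieb's assumptions on every project. We also state a monotonicity condition on the choice between test and intervention, which his proposition turns out to need as well. The theorem covers his allocation problem and also the problem in which projects are not tied to their operational plans. The optimal reward of the latter can be larger by an arbitrary factor. Unlike the index rule, our rule depends on the period and on the initial beliefs.

The rule is derived from one resource price per period. With varying prices a project may wait for a cheaper period, so the waiting region is no longer the set on which its value vanishes, and the argument for a constant price breaks down. Our two main steps deal with this. We show that the optimal prices decrease over time (Theorem 5.1). We then show that, under decreasing prices, the loss from postponing a project increases with its belief (Theorem 5.2).

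**Outline** Section 2 reviews earlier work and section 3 sets up the model. Section 4 constructs the allocation rule. Section 5 contains the main result, its proof and four examples.

**Notation.** The words increasing and decreasing are used in the weak sense. For probability vectors, $y\le_{lr}x$ means $x_iy_j\ge x_jy_i$ for all $i\ge j$, and $y<_{lr}x$ means that also $y\neq x$. Monotonicity of functions of a belief refers to this order. A vector $v$ is identified with the function $v(x)=\sum_ix_iv_i$. Since $\le_{lr}$ implies the usual stochastic order, a (strictly) increasing vector gives a (strictly) increasing function. A nonnegative matrix is TP2 if all its $2\times2$ minors are nonnegative.

## 2 Related Literature

Our work draws on performance bounds for bandit processes and on structural results under partial observation.

**Multi-armed bandit processes**

The index of Whittle (1988), extended to general resource requirements by Glazebrook and Minty (2009), rests on a single resource price. Lagrangian relaxations with one price per period appear in Hawkins (2003). Brown and Smith (2020) use them to obtain losses of square-root order over a finite horizon. Zhang and Frazier (2022) and Ghosh et al. (2022) pursue this approach for discounted problems. Granting the requests of the projects in a fixed order is the ID policy of Hong et al. (2024), which Zhang et al. (2025) extend to heterogeneous projects.

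We take the relaxation and the rationing device from these works, and the square-root rate is theirs. Our contribution is the monotonicity of the prices and the three-region structure of a rule that attains this rate.

**Structural results in a partially observable environment**

Lovejoy (1987) gives conditions for a value function to increase in the likelihood ratio order. Inspection problems for a single machine can have four action regions (Ross, 1971; Ohnishi et al., 1986). Krishnamurthy and Wahlberg (2009) prove monotonicity of the Gittins index when there is one active action and one project is served per period.

More recently, Krishna et al. (2026) give conditions for a threshold structure under a fixed subsidy when activation reveals the state. Meshram and Kaza (2026) allow several active actions. They obtain monotone actions under a constant price when transitions and observations do not depend on the action, which excludes the choice between waiting and testing. The closest result to ours remains that of Sieb (2012).

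## 3 The model

There are $M$ projects, indexed by $b$, a capacity $C>0$ per period and a discount factor $\beta\in(0,1)$. Given the actions, the projects evolve independently. All data may depend on $b$, and we omit this superscript when discussing one project.

**Stages and actions**

A live project has a hidden stage in $\{1,\dots,n\}$. Its state is a belief $x$ in the set $X$ of distributions on the stages. The actions wait, test and intervene are ordered as $a_W<a_T<a_I$. They earn $0$, $u(x)$ and $r(x)$, where $u,r\in\mathbb R^n$. Their consumptions $c(a)$ are $0$, $c_T>0$ and $c_I>0$.

An intervention terminates the project. After either other action, the project terminates with probability $\varpi\in[0,1)$, whatever its stage. Termination is observed, and a terminated project waits forever. We put $\gamma=\beta(1-\varpi)$.

**Belief updates**

If a tested project survives, its stage moves according to a stochastic matrix $P$. A signal $\theta$ from a finite ordered set is then drawn according to a stochastic matrix $Q$. The signal has probability $\rho(x,\theta)=(xPQ)_\theta$ and leads to the belief $T(x,\theta)_j=(xP)_jQ_{j\theta}/\rho(x,\theta)$. We write
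$$Kv(x)=\sum_{\theta:\,\rho(x,\theta)>0}\rho(x,\theta)\,v(T(x,\theta)).$$
For a vector $v$ we have $Kv=Pv$.

**Assumptions**

**(A1)** The project is stable: if it waits and survives, its belief is unchanged. There are no waiting costs.

**(A2)** $P$ and $Q$ are TP2, and $u$ and $r$ are increasing.

**(A3)** $c_T\ge c_I$.

These are the conditions under which Sieb (2012) asserts three regions for a project, except that he takes $u$ constant. Assumption (A1) is in force throughout.

Under (A2), $K$ maps increasing functions to increasing functions (Lovejoy, 1987). Indeed, let $y\le_{lr}x$. TP2 stochastic matrices preserve $\le_{lr}$, so the signals $\theta$ from $y$ and $\theta'$ from $x$ can be coupled with $\theta\le\theta'$. For such signals, $yP\le_{lr}xP$ and the TP2 property of $Q$ give $T(y,\theta)\le_{lr}T(x,\theta')$.

## 4 Optimization

### 4.1 Operational planning

The value of a project in isolation is the unique bounded solution of
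$$V^{OP}=\max\{\gamma V^{OP},\ u+\gamma KV^{OP},\ r\}.$$
Under (A2), value iteration shows that $V^{OP}$ is increasing. An optimal operational plan $g$ selects a maximizing action at each belief.

### 4.2 Capacity allocation

We treat two versions of the allocation problem together.

i) In the *committed* problem, an optimal operational plan $g$ is fixed for each project, and only $a_W$ and $g(x)$ are admissible at $x$. This is Sieb's problem, where the restriction is enforced by prohibitive penalties.

ii) In the *free* problem, all three actions are admissible for a live project.

Fix initial beliefs $x_0^b$. In either version, $V^*$ is the supremum of the expected discounted reward over all policies that use admissible actions and consume at most $C$ in every period. Policies may be randomized and history-dependent.

Our last assumption concerns the choice between the two active actions.

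**(A4)** In the committed problem, $g$ is increasing. In the free problem, the vector $r-u-\gamma Pr$ is increasing.

The committed form is the structure asserted for the operational plan in Sieb (2012, Lemma 5.1 and Proposition 5.1). It does not follow from (A1)–(A3), as Example 5.3 shows. The free form is a one-step condition of the kind usual in optimal stopping. It follows from (A2) if $u$ is constant and the test leaves the stage unchanged.

#### 4.2.1 Resource prices

Fix $H\ge1$. A *price sequence* consists of numbers $\nu_t\ge0$, $t\ge0$, with $\nu_t=0$ for $t\ge H$. A single project that pays $\nu_t$ per resource unit in period $t$ has the action values
$$L_t^W=\gamma V_{t+1},\qquad L_t^T=u-\nu_tc_T+\gamma KV_{t+1},\qquad L_t^I=r-\nu_tc_I .$$
Here $V_t(x)$ is the largest value of an admissible action, and an admissible action attaining it is called *optimal at* $(t,x)$. For $t\ge H$ we have $V_t=V_H$, the bounded solution of the equation with price zero. Value iteration started at $0$ increases to $V_H$.

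Waiting is always admissible, so $V_t\ge0$ and
$$D_t:=V_t-\gamma V_{t+1}\ge0 .$$
Thus $D_t(x)$ is the loss from being forced to wait in period $t$. It vanishes exactly when waiting is optimal. If the prices are decreasing, backward induction gives
$$V_0\le V_1\le\dots\le V_H. \tag{1}$$

A *plan* is a sequence of maps $f_t$ from beliefs to admissible actions that is optimal at price zero from period $H$ on. Given $C_0,\dots,C_{H-1}>0$, the *relaxed problem* is to choose a distribution over plans for each project. It maximizes the total expected discounted reward, subject to an expected total consumption of at most $C_t$ in each period $t<H$.

**Lemma 4.1.** *The relaxed problem has an optimal solution, with value $U$, and a price sequence with the following properties.*

*i) Every plan used by the solution selects an optimal action at every $(t,x)$.*

*ii) If $\nu_t>0$, the expected consumption in period $t$ equals $C_t$.*

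*iii) If $\varepsilon\in[0,1)$ and $C_t\ge(1-\varepsilon)C$ for all $t<H$, then $U\ge(1-\varepsilon)V^*$.*

*Proof.* Only finitely many beliefs can be reached before period $H$. The relaxed problem is therefore a finite linear program. It is bounded, and it is feasible because all projects may wait until $H$.

Write its optimal multipliers as $\beta^t\nu_t$. Duality and complementary slackness give ii) and
$$U=\sum_{t<H}\beta^t\nu_tC_t+\sum_bV_0^b(x_0^b).$$
They also show that each plan used for project $b$ attains $V_0^b(x_0^b)$ net of charges. Such a plan acts optimally at every pair $(t,x)$ that it visits with positive probability. Redefining it at the other pairs gives i).

Now take any feasible policy and add the nonnegative terms $\beta^t\nu_t(C-\text{consumption in period }t)$ to its reward. Project $b$ earns at most $V_0^b(x_0^b)$ net of charges, because its transitions depend only on its own belief and action. Hence
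$$V^*\le\sum_{t<H}\beta^t\nu_tC+\sum_bV_0^b(x_0^b).$$
Since $V_0^b\ge0$, iii) follows. □

#### 4.2.2 Price-based allocation rule

The relaxed solution may randomize among tied actions, and arbitrary tie-breaking could destroy monotonicity. We prevent this by tilting the rewards slightly. Put $h_i=i$ and $w=2\sum_{s\ge0}(\gamma P)^sh$. Then $w-\gamma Pw=2h$ and $w\ge 2h$. Under (A2), $w$ is strictly increasing. For $\varepsilon\in(0,1)$, the *tilted rewards* are
$$u_\varepsilon=u+\varepsilon h,\qquad r_\varepsilon=r+\varepsilon w .$$

The *price-based rule* with parameters $H$ and $\varepsilon$ is defined as follows.

i) Take the solution from Lemma 4.1 for the tilted rewards and the capacities $C_t=\bigl(1-\frac{\varepsilon}{t+1}\bigr)C$.

ii) Before period $0$, draw for each project a plan $f^b$ from this solution and a label $\xi^b$ uniformly from $[0,1]$. All draws are independent.

iii) In period $t$, project $b$ *requests* the action $f_t^b(x^b)$, where $x^b$ is its current state. The request is granted if
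$$\sum_{b':\,\xi^{b'}\le\xi^b}c^{b'}\bigl(f_t^{b'}(x^{b'})\bigr)\le C. \tag{2}$$
Otherwise the project waits. An active request that is not granted is called *refused*.

The granted requests form an initial part of the order of the labels, so the capacity is respected in every period. The performance of the rule is always measured with the original rewards.

## 5 Structural results

### 5.1 Decreasing prices

We first bound how much the loss from waiting can grow from one period to the next.

**Lemma 5.1.** *Assume (A1) and (A3). Suppose that $\nu_{t+1}\ge\nu_{t+2}\ge\cdots$ and that an active action $a$ is optimal at $(t+1,x)$. Then*
$$D_t(x)\ge D_{t+1}(x)-c(a)(\nu_t-\nu_{t+1}).$$

*Proof.* Put $d_t=\nu_t-\nu_{t+1}$. We use backward induction on $t$. For $t\ge H$ the claim holds because $D_t=D_{t+1}$ and $d_t=0$.

Suppose that it holds for $t+1$. Since $d_{t+1}\ge0$, we have
$$D_{t+1}\ge D_{t+2}-c_Td_{t+1}\quad\text{on all of }X. \tag{3}$$
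Where an active action is optimal in period $t+2$, this follows from the induction hypothesis and (A3). Elsewhere it follows from $D_{t+2}=0$.

The action $a$ is admissible at $x$ in every period, and $V_{t+1}(x)=L_{t+1}^a(x)$. At $x$ we therefore have $D_t\ge L_t^a-\gamma L_{t+1}^a$ and $D_{t+1}\le L_{t+1}^a-\gamma L_{t+2}^a$. Subtraction gives
$$D_t-D_{t+1}\ge(L_t^a-L_{t+1}^a)-\gamma(L_{t+1}^a-L_{t+2}^a).$$
For $a=a_I$, the right side is $-c_Id_t+\gamma c_Id_{t+1}\ge-c_Id_t$. For $a=a_T$, it is
$$-c_Td_t+\gamma c_Td_{t+1}+\gamma K(D_{t+1}-D_{t+2})(x),$$
which is at least $-c_Td_t$ by (3). □

**Theorem 5.1.** *Assume (A1) and (A3) for every project, and let $C_0<C_1<\dots<C_{H-1}$. Then the prices of Lemma 4.1 are decreasing.*

*Proof.* Suppose not, and let $t$ be the last period with $\nu_t<\nu_{t+1}$. Then $\nu_{t+1}>0$, so $t+1<H$ and the expected consumption in period $t+1$ equals $C_{t+1}$.

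Consider a project that follows one of the plans of the relaxed solution and is active in period $t+1$ at a belief $x$. Lemma 5.1 gives $D_t(x)>0$, so waiting is not optimal at $(t,x)$. Had the project waited in period $t$, it would have done so at $x$, by (A1). This contradicts Lemma 4.1 i). The project was therefore active in period $t$, and since it is still alive, it was tested.

By (A3), no project consumes more in period $t+1$ than in period $t$, on any sample path. Taking expectations gives $C_{t+1}\le C_t$, a contradiction. □

Theorem 5.1 places no restriction on the rewards or on $P$ and $Q$. In particular, it applies to the prices behind the price-based rule.

### 5.2 Three action regions under decreasing prices

In this subsection we consider one project satisfying (A1)–(A4) and a decreasing price sequence. The functions $L_t^a$, $V_t$ and $D_t$ refer to the tilted rewards, while $V^{OP}$ and $g$ refer to the original ones. We begin by comparing the two active actions.

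**Lemma 5.2.** *Under these assumptions the following hold.*

*i) In the free problem, $Z_t:=L_t^I-L_t^T$ is strictly increasing, and $Z_t\ge Z_s$ for $t\le s$.*

*ii) In the committed problem, if $y\le_{lr}x$, $g(y)=a_T$ and $g(x)=a_I$, then*
$$u_\varepsilon(y)+\gamma KV_H(y)<r_\varepsilon(x).$$

*iii) In both problems, $V_H$ is increasing.*

*Proof.* i) Since $Kr_\varepsilon=Pr_\varepsilon$ and $w-\gamma Pw=2h$,
$$Z_t=(r-u-\gamma Pr)+\varepsilon h+\gamma K(r_\varepsilon-V_{t+1})+\nu_t(c_T-c_I). \tag{4}$$
If $r_\varepsilon-V_{t+1}$ is increasing, then $Z_t$ is strictly increasing by (A4). In that case
$$r_\varepsilon-V_t=\min\{(1-\gamma)r_\varepsilon+\gamma(r_\varepsilon-V_{t+1}),\ Z_t+\nu_tc_I,\ \nu_tc_I\}$$
is increasing as well. Applied to value iteration from $0$ at price zero, this step shows that $r_\varepsilon-V_H$ is increasing. Backward induction then covers all $t$. The inequality $Z_t\ge Z_s$ follows from (4), (1) and (A3).

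ii) Let $\bar V=V^{OP}+\varepsilon w$. Then $\bar V\ge0$, $\bar V\ge r_\varepsilon$ and $u_\varepsilon+\gamma K\bar V\le\bar V-\varepsilon h$. Value iteration gives $V_H\le\bar V$. The function $\bar V$ is increasing, and $V^{OP}(x)=r(x)$. Hence
$$u_\varepsilon(y)+\gamma KV_H(y)<\bar V(y)\le\bar V(x)=r_\varepsilon(x).$$

iii) In the free problem, each step of value iteration preserves monotonicity. In the committed problem, let $v\le V_H$ be an increasing iterate. By (A4), the set $\{g\ne a_W\}$ is closed upwards. On this set, the value of the action $g(x)$ with continuation $v$ is increasing in $x$. This is clear for two beliefs with the same action, and it follows from ii) otherwise. The next iterate is the maximum of this value and $\gamma v$ on the set, and equals $\gamma v$ elsewhere. It is therefore increasing, and so is the limit $V_H$. □

With $\varepsilon=0$ and zero prices, the proof of i) shows that $Z_t$ is increasing. Consider the operational plan that waits where $V^{OP}=0$ and elsewhere intervenes if $Z_t\ge0$ and tests if $Z_t<0$. It is optimal and increasing. Thus the free form of (A4) implies the committed form for a suitable $g$.

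**Theorem 5.2.** *Assume (A1)–(A4), tilted rewards and decreasing prices. Then every $D_t$ is increasing. If $y<_{lr}x$, the action $a$ is optimal at $(t,y)$ and the action $a'$ is optimal at $(t,x)$, then $a\le a'$.*

*Proof.* Let $X_+$ be the set of beliefs at which an active action is admissible. It is closed upwards, and $V_t=D_t=0$ outside it. On $X_+$, let $G_t$ be the largest value of an admissible active action, and put $\Delta_t=G_t-\gamma V_{t+1}$. There we have $D_t=\max\{\Delta_t,0\}$. We prove the following claim.

*If $D_s$ is increasing for all $s>t$, then $\Delta_t$ is strictly increasing on $X_+$.*

Its conclusion implies that $D_t$ is increasing on $X$. For $s\ge H$, the function $D_s=(1-\gamma)V_H$ is increasing by Lemma 5.2 iii). By backward induction, the claim therefore yields its conclusion for every $t$.

To prove the claim, note that on $X_+$ we have $V_s=\max\{\gamma V_{s+1},G_s\}$ and $V_H=\max\{0,G_H\}$. Iterating gives
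$$\Delta_t=\min\Bigl\{G_t,\ \min_{t<s\le\max\{H,t+1\}}\bigl(G_t-\gamma^{s-t}G_s\bigr)\Bigr\}.$$
It suffices to show that $G_t-\lambda G_s$ is strictly increasing for $s>t$ and $\lambda\in\{0,\gamma^{s-t}\}$.

Put $F^a=L_t^a-\lambda L_s^a$ and $\sigma=\nu_t-\lambda\nu_s\ge0$. Then
$$F^I=(1-\lambda)r_\varepsilon-\sigma c_I,\qquad F^T=(1-\lambda)u_\varepsilon-\sigma c_T+\gamma K(V_{t+1}-\lambda V_{s+1}).$$
By telescoping, $V_{t+1}-\lambda V_{s+1}=\sum_j\gamma^jD_{t+1+j}$. The sum runs over $0\le j<s-t$ if $\lambda=\gamma^{s-t}$, and over all $j\ge0$ if $\lambda=0$. It is increasing by hypothesis. Hence $F^I$ and $F^T$ are strictly increasing.

*Free problem.* We assert that
$$G_t-\lambda G_s=\max\bigl\{F^T,\ F^I+\lambda\min\{Z_s,0\}\bigr\}. \tag{5}$$
Where $Z_s\le0$, we have $G_s=L_s^T$, and the two entries of the maximum are $L_t^T-\lambda G_s$ and $L_t^I-\lambda G_s$. Where $Z_s>0$, Lemma 5.2 i) gives $Z_t\ge Z_s>0$. The left side is then $F^I$, and so is the right side, because $F^I-F^T=Z_t-\lambda Z_s\ge0$. This proves (5). Both entries of the maximum are strictly increasing, as required.

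*Committed problem.* Here $G_t(x)-\lambda G_s(x)=F^{g(x)}(x)$. By (A4), it remains to compare beliefs $y\le_{lr}x$ with $g(y)=a_T$ and $g(x)=a_I$. By (1),
$$V_{t+1}-\lambda V_{s+1}\le(1-\lambda)V_{s+1}\le(1-\lambda)V_H .$$
Lemma 5.2 ii) and (A3) now give
$$F^T(y)\le(1-\lambda)\bigl(u_\varepsilon(y)+\gamma KV_H(y)\bigr)-\sigma c_T<(1-\lambda)r_\varepsilon(x)-\sigma c_I=F^I(x).$$
The claim is proved.

Finally, let $y<_{lr}x$. If an active action is optimal at $(t,y)$, then $\Delta_t(x)>\Delta_t(y)\ge0$, so waiting is not optimal at $(t,x)$. If $a_I$ is optimal at $(t,y)$, testing is not optimal at $(t,x)$ either. In the free problem this follows from $Z_t(x)>Z_t(y)\ge0$, and in the committed problem from $g(x)=a_I$. □

### 5.3 Near-optimal allocation with at most three action regions

We return to the system of $M$ projects. Let $R>0$ bound all $|u_i^b|$ and $|r_i^b|$. Put $\bar c=\max_bc_T^b$, $\underline c=\min_bc_I^b$ and
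$$\Gamma=\frac{1}{(1-\beta)^2}\sqrt{\frac{\bar c}{C}}\ \min\Bigl\{M,\ \frac{2C}{(1-\beta)\underline c}\Bigr\}\ \le\ \frac{2\sqrt{\bar c\,C}}{(1-\beta)^3\,\underline c}.$$

**Theorem 5.3.** *Consider the committed or the free problem, and assume (A1)–(A4) for every project. For any initial beliefs there are $H$ and $\varepsilon$ such that the price-based rule has the following properties.*

*a) Its expected discounted reward is at least $V^*-6R\Gamma$.*

*b) Fix the initial draw, the period and the states of all projects other than $b$. Then the action executed for $b$ is increasing in $x^b$. In particular, each segment $[y,z]$ with $y\le_{lr}z$ contains points $\mu_1\le_{lr}\mu_2$ such that, on this segment, the action is*
$$\begin{cases}a_W,& x^b<_{lr}\mu_1,\\ a_T,&\mu_1<_{lr}x^b<_{lr}\mu_2,\\ a_I,&\mu_2<_{lr}x^b.\end{cases}$$

*c) If $b'\ne b$ and $c_T^{b'}=c_I^{b'}$, the action executed for $b$ is decreasing in $x^{b'}$.*

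*d) If two projects have the same data, apart from their initial beliefs, and $x^{b'}<_{lr}x^b$, then $b$ requests at least as high an action as $b'$. The expected discounted number of refused requests in the whole system is at most $3\Gamma$.*

*Fixing a suitable outcome of the initial draw gives a deterministic rule satisfying a), b) and c).*

*Proof.* The capacities $C_t$ are strictly increasing, so the prices are decreasing by Theorem 5.1. By Lemma 4.1 i) and Theorem 5.2, every map $f_t^b$ is increasing. Projects with the same data have the same optimal actions, which gives the first part of d).

Suppose that an active request of $b$ is granted at some belief. At a higher belief the request is at least as high, and by (A3) it consumes no more. It is therefore granted too. The segment $[y,z]$ is totally ordered by $\le_{lr}$, so b) follows. If $c_T^{b'}=c_I^{b'}$, the left side of (2) is increasing in $x^{b'}$, which gives c).

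For the two bounds, we compare the real system with an *ideal* system in which all requests are granted. Both use the same plans and labels. In both, the transitions of each project are generated from the same random numbers, which are independent across projects and periods. Let $Y_s^b$ be the ideal consumption of $b$ in period $s$. The ideal paths are independent of each other and of the labels, and $\sum_b\mathbb EY_s^b\le C$ for $s<H$. Put
$$S_s^b=\sum_{b'\ne b}Y_s^{b'}\,\mathbf 1\{\xi^{b'}\le\xi^b\}.$$

Let $E_t^b$ be the event that $S_s^b>C-\bar c$ for some $s\le t$. Let $A_t^b$ be the event that $Y_s^b>0$ for some $s\le t$. These two events are independent.

Outside $E_t^b$, induction on $s\le t$ shows that all projects with label at most $\xi^b$ have the same states in both systems and have their requests granted. Outside $A_t^b$, project $b$ requests only $a_W$ up to period $t$ in both systems. Consequently, in period $t$, project $b$ can be refused, or earn different rewards in the two systems, only on $E_t^b\cap A_t^b$.

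Fix $s<H$ and condition on $\xi^b=1-\zeta$. Then $S_s^b$ is a sum of independent variables in $[0,\bar c]$. Its mean is at most $(1-\zeta)C$ and its variance is at most $\bar cC$. For $\zeta>\bar c/C$, Cantelli's inequality gives
$$\mathbb P\bigl(S_s^b>C-\bar c\mid\xi^b=1-\zeta\bigr)\le\frac{\bar cC}{\bar cC+(\zeta C-\bar c)^2}.$$
Integration over $\zeta$ yields
$$\mathbb P(S_s^b>C-\bar c)\le\min\Bigl\{1,\frac{\bar c}{C}\Bigr\}+\frac\pi2\sqrt{\frac{\bar c}{C}}\le2.6\sqrt{\frac{\bar c}{C}} .$$
For $t<H$ we thus have
$$\mathbb P(E_t^b)\le2.6\,(t+1)\sqrt{\bar c/C},\qquad\sum_b\mathbb P(A_t^b)\le\min\{M,\ (t+1)C/\underline c\}.$$
Now $\sum_t(t+1)\beta^t=(1-\beta)^{-2}$ and $\sum_t(t+1)^2\beta^t\le2(1-\beta)^{-3}$. It follows that
$$N:=\sum_{t\ge0}\beta^t\sum_b\mathbb P(E_t^b\cap A_t^b)\le2.6\,\Gamma+\frac{M\beta^H}{1-\beta}.$$
Choose $H$ so that the last term is at most $0.2\,\Gamma$. Then $N\le2.8\,\Gamma$ for every $\varepsilon$, which completes d).

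Tilting only raises the rewards. By Lemma 4.1 iii), applied to the tilted problem, the ideal system has an expected tilted reward of at least $(1-\varepsilon)V^*$. The tilt contributes at most $\varepsilon\kappa$, where $\kappa=\sum_b\max_iw_i^b/(1-\beta)$. In a single period, the original rewards of a project in the two systems differ by at most $2R$. The real system therefore earns at least
$$V^*-\varepsilon(V^*+\kappa)-2RN .$$
Choosing $\varepsilon$ with $\varepsilon(V^*+\kappa)\le0.4\,R\Gamma$ proves a). Some outcome of the initial draw does at least as well as the average, which gives the last statement. □

Part c) corresponds to Proposition 5.2 b) of Sieb (2012), which is stated for $c_T^{b'}\ge c_I^{b'}$. Equality is needed there too. Otherwise a top-ranked competitor that passes from testing to intervening releases resources, and these may allow $b$ to be served.

### 5.4 Comparison with the index rule and role of the assumptions

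In the following examples $\varpi=0$, $u=0$ and $Q$ is the identity. Unless stated otherwise, $c_T=c_I=1$. Sieb's index is the constant price at which the planned active action ties with waiting, and his rule serves the projects in decreasing order of this index.

**Example 5.1 (the index rule has a linear loss).** Let $\beta=1/2$ and $C=2m$. There are two stages, and a test moves the project to stage 2. Take $2m$ short projects with $r=(0,1)$ that start in stage 2, and $m$ long projects with $r=(0,5/2)$ that start in stage 1. Assumptions (A1)–(A4) hold. The operational plans test in stage 1 and intervene in stage 2.

The short projects have index $1$. The index of the long ones solves $-\nu+\frac12(\frac52-\nu)=0$ and equals $5/6$. The index rule therefore serves all short projects first and earns $2m+\frac14\cdot\frac52m=\frac{21}8m$.

Another policy tests all long projects and closes $m$ short ones in period 0, and closes the rest in period 1. It earns $m+\frac12(m+\frac52m)=\frac{22}8m$. So the index rule loses at least $C/16$, already in the committed problem, whereas the bound of Theorem 5.3 is $O(\sqrt C)$.

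**Example 5.2 (commitment can cost almost everything).** Take two stages and $r=(1,2)$. A test moves stage 1 to stage 2 with probability $p$ and leaves stage 2 unchanged. Let $\beta p>1-\beta$, let $C$ be an integer, and let $\ell C$ projects start in stage 1. Again (A1)–(A4) hold.

Testing until stage 2 is reached and then intervening has value $2\beta p/(1-\beta+\beta p)>1$. Hence $g$ tests in stage 1. On average at most $pC$ projects reach stage 2 per period, so the committed optimum is at most $2pC/(1-\beta)$. In the free problem, intervening without tests earns $C(1-\beta^\ell)/(1-\beta)$. The ratio of the two optima is at most $2p/(1-\beta^\ell)$, which can be made arbitrarily small.

**Example 5.3 ((A4) is not automatic).** Let $\beta=1/2$ and $r=(1,1,4)$. A test leaves stages 1 and 3 unchanged and moves stage 2 to stage 3. Then (A1)–(A3) hold. The only optimal operational action is $a_I$ in stage 1 and $a_T$ in stage 2, so no optimal plan is increasing. For one project and $C=1$, the index rule takes these same actions. Lemma 5.1 and Proposition 5.2 of Sieb (2012) thus require an additional condition such as (A4).

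**Example 5.4 ((A3) cannot be weakened).** Given any $0<c_T<c_I$, choose $\beta,q\in(0,1)$ with $\beta q/c_T>1/c_I$. Take $2m$ two-stage projects with these consumptions, with $P$ the identity, and with $r=(-\ell,1)$, where $(1-q)\ell>q$. Half of them are *uncertain* and assign probability $q$ to stage 2. The others are *certain* to be in stage 2. Add $m$ one-stage *urgent* projects with $r=2c_I/c_T$ and both consumptions equal to $2c_I$. Let $C=m(2c_I+c_T)$. All assumptions except (A3) hold, for a suitable $g$ in the committed problem.

We bound the reward from above by dropping the capacity constraint after period 0. Relative to waiting, the gains per resource unit in period 0 are then
$$\frac{1-\beta}{c_T}>\frac{(1-\beta)\beta q}{c_T}>\frac{1-\beta}{c_I}$$
for closing an urgent project, testing an uncertain one and closing a certain one. No other action has a positive gain. The first two groups exactly fill the capacity, and all remaining interventions fit into period 1. The bound is therefore attained.

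Now price the resource in period 0 strictly between the last two ratios. This shows that a policy loses a fixed positive amount for each uncertain project it does not test in period 0, and for each certain project it activates then. A policy with loss $o(m)$ must, in expectation, test $m-o(m)$ uncertain projects and activate only $o(m)$ certain ones.

If requests are ordered as in d), however, testing one uncertain project forces all certain projects to make an active request. Then $m-o(m)$ requests are refused. Hence a) and d) cannot both hold for large $m$.

## 6 Conclusion

Under (A1)–(A4), allocating resources through three ordered action regions costs only $O(\sqrt C)$, for a fixed discount factor and fixed bounds on rewards and consumptions. This holds for any number of heterogeneous projects, with or without commitment to the operational plans. The condition $c_T\ge c_I$ has three roles in the proof. It makes the prices decrease, it preserves the three regions under such prices, and it keeps the rationing monotone.

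The rule requires the solution of a relaxed problem over belief states, and we make no claim about the time needed to compute it. Waiting costs, arrivals and beliefs that move during waiting are not covered.
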